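# The exponent selected by one-fit cross-validation in adaptive group bridge estimation for partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies which bridge exponent is selected when the adaptive group bridge is tuned by the one-fit leave-one-out formula of Wang and Wang, or by its version with a squared denominator. We assume a diverging number of groups of bounded size, a well-conditioned design with vanishing leverages, negligible spline bias and errors with four moments. Suppose that 1 is a candidate exponent and that the groups have a common size $d$. If the design is asymptotically orthonormal up to group scales and a positive fraction of the groups is null or weak, the selected exponent tends to 1, whatever the other coefficients are. The estimator is then asymptotically a blockwise James–Stein rule. For correlated designs, sparse signals and sub-Gaussian errors, the squared version selects an exponent above $1-O(d^{-1/4}\sqrt{\log 2d})$. For sparse signals and certain unequal group sizes, a change of units drives the original version close to any prescribed exponent in $(0,2]$. Finally, if the signal is sparse and some candidate exponent is at most 1, both versions retain a positive fraction of the null groups.

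**MSC:** 62J07; 62E20; 62G08

**Keywords:** adaptive group bridge; bridge exponent; cross-validation; James–Stein estimator; partially linear model

## 1 Introduction

We work with the partially linear model

$$Y_i=\mathbf x_i^T\beta_0+f(U_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\beta_0=(\beta_{01}^T,\dots,\beta_{0p}^T)^T$ consists of $p=p_n$ groups of sizes $d_1,\dots,d_p$, and $f$ is an unknown function. Wang and Wang [1] estimate $\beta_0$ with the adaptive group bridge penalty $\lambda\sum_j\|\beta_j\|^\gamma/\|\tilde\beta_j\|$, where $\tilde\beta$ is the least squares estimator. Their oracle theorem concerns a fixed $\gamma\in(0,1)$ and prescribed penalty levels. In practice they select both $\lambda$ and $\gamma$ by a leave-one-out formula that needs only one fit. We ask which exponent this formula selects.

Letting the data choose the exponent was suggested in [2] and developed in [3, 4], among others. A selected value $\gamma\le1$ is commonly associated with a sparse signal and a value $\gamma>1$ with a dense one [4]. Fixed exponents are compared under ideal tuning in [5], but we know of no limit theorem for the exponent selected by a formula of this kind. The formula is derived from the local quadratic approximation (LQA) [6, 7]. For SCAD in fixed dimension, [8] showed that the related generalized cross-validation overfits with nonvanishing probability. Accuracy results for approximate leave-one-out [9, 10] concern a Newton-step formula and nonrandom convex penalties, so they do not apply here.

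The closest earlier work concerns exactly orthogonal designs. There, minimizing a trace-based criterion over all coordinatewise shrinkage factors gives the nonnegative garrote [11], which is also an adaptive lasso; see [12–14]. This identity is the starting point of our first result. Our contributions, all under the conditions of Section 3, are the following.

1. For nearly orthogonal groups of a common size, a positive fraction of them null or weak, the selected exponent is close to 1 whether the signal is sparse or dense. In the orthogonal limit we also identify the estimator and its false selection rate.
2. For sparse signals and sub-Gaussian errors, we bound from below the exponent selected by the squared formula in every well-conditioned design with a common group size. The bound tends to 1 as that size grows.
3. For sparse signals and suitable unequal group sizes, the units of measurement determine the exponent selected by the original formula.
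4. For sparse signals and every well-conditioned design, the tuned estimator retains order $p$ null groups and has squared error at least of order $p/n$.

Items 1 and 2 assume that 1 is a candidate exponent, and item 4 that some candidate is at most 1.

Section 2 defines the estimator and the tuning rule, and Section 3 states the results. Section 4 relates them to the algorithm and simulations of [1]. Section 5 contains a short discussion. All proofs are in the Appendix.

## 2 The adaptive group bridge and its tuning rule

Let $\mathbb X=(\mathbf x_1,\dots,\mathbf x_n)^T$, and let $H$ be the orthogonal projection onto the span of the B-spline basis evaluated at $U_1,\dots,U_n$. Put $X=(I-H)\mathbb X$, $y=(I-H)\mathbf Y$ and $\tilde\beta=(X^TX)^{-1}X^Ty$. The *fit* $\hat\beta(\lambda,\gamma)$ is any global minimizer of

$$\|y-X\beta\|^2+\lambda\sum_{j=1}^p\frac{\|\beta_j\|^\gamma}{\|\tilde\beta_j\|}. \tag{2}$$

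A group with $\tilde\beta_j=0$ is set to zero and contributes no penalty.

Let $S$ be the set of nonzero groups of the fit. The fit solves the ridge equation

$$\hat\beta_S=(X_S^TX_S+nW)^{-1}X_S^Ty,\qquad W=\operatorname{diag}(w_jI_{d_j})_{j\in S},\qquad w_j=\frac{\lambda\gamma\|\hat\beta_j\|^{\gamma-2}}{2n\|\tilde\beta_j\|}. \tag{3}$$

Let $D=X_S(X_S^TX_S+nW)^{-1}X_S^T$ and $e=y-X\hat\beta(\lambda,\gamma)$. For a fixed $a>0$, define

$$CV_a(\lambda,\gamma)=\frac1n\sum_{i=1}^n\frac{e_i^2}{(1-D_{ii})^a}. \tag{4}$$

The formula printed in [1] has $a=1$, up to an immaterial rescaling of $\lambda$. The choice $a=2$ gives the exact leave-one-out error of the ridge regression (3), with $S$, $W$ and the transformed data held fixed.

Fix a set $\Gamma\subset(0,\infty)$ of candidate exponents, finite or not. Let $(\hat\lambda,\hat\gamma)$ be any measurable choice that minimizes $CV_a$ over $(0,\infty)\times\Gamma$ to within $1/n$. From now on, $\hat\beta=\hat\beta(\hat\lambda,\hat\gamma)$ denotes the *tuned fit*.

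## 3 Asymptotic properties

We treat the covariates as fixed, so for random covariates the results apply conditionally. The vector $\beta_0$ may depend on $n$. Let $\mathcal A$ and $\mathcal N$ be the sets of its nonzero and null groups, and let $k=|\mathcal A|$ and $N=\sum_jd_j$. Define

$$G=n^{-1}X^TX,\qquad P=X(X^TX)^{-1}X^T,\qquad h_n=\max_i(H_{ii}+P_{ii}),$$

and let $\mathbf f=(f(U_1),\dots,f(U_n))^T$. With $G_{jj}$ the $j$th diagonal block of $G$, put

$$\omega_j=\operatorname{tr}(G_{jj})/d_j,\qquad \Lambda=\operatorname{diag}(\omega_jI_{d_j}),\qquad \delta_n=\|\Lambda^{-1/2}G\Lambda^{-1/2}-I\|,$$

where the matrix norm is the operator norm. Thus $\delta_n=0$ means that the design is orthonormal up to one scale per group.

The following conditions are assumed throughout.

(B1) $p\to\infty$, $\max_jd_j\le d^*$, and the eigenvalues of $G$ lie in $[\tau_1,\tau_2]$, for constants $d^*$ and $0<\tau_1\le\tau_2$.

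(B2) $h_n\to0$ and $\|(I-H)\mathbf f\|^2=o(p)$.

(B3) The errors are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment.

The first theorem also uses a condition on the signal.

(B4) For constants $\pi_0>0$ and $M_0\ge0$, at least $\pi_0p$ groups satisfy $\|\beta_{0j}\|\le M_0\sigma/\sqrt n$.

The eigenvalue bound in (B1) is the fixed-design counterpart of (A1) and (A3) in [1]. Condition (B2) combines the usual leverage condition with a weakened form of the undersmoothing required there. We do not need $p^2/n\to0$ or a lower bound on the nonzero coefficients. Condition (B4) holds for every sparse signal, and also when 99% of the groups are arbitrarily large.

**Theorem 3.1** (Selected exponent) *Suppose that $d_j=d$ for all $j$, that $1\in\Gamma$, and that* (B4) *holds. There are constants $\delta_0,K>0$, depending only on $a,d,\tau_1,\tau_2,\pi_0,M_0$, such that if $\delta_n\le\delta_0$, then*

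$$|\hat\gamma-1|+\left|\log\frac{\hat\lambda\,n^{(1-\hat\gamma)/2}}{ad\,\sigma^{3-\hat\gamma}}\right|\le K\sqrt{\delta_n}+o_P(1).$$

*In particular, $\hat\gamma\xrightarrow{P}1$ if $\delta_n\to0$.*

In these designs the limit of $\hat\gamma$ says nothing about sparsity. It also lies outside the range $0<\gamma<1$ of the oracle theorem in [1].

**Theorem 3.2** (James–Stein limit) *Suppose that $d_j=d$ for all $j$, $1\in\Gamma$ and $\delta_n\to0$.*

(i) *For every sequence $\beta_0$, we have $\|\hat\beta-\hat\beta^{JS}\|^2=o_P(p/n)$, where*

$$\hat\beta^{JS}_j=\left(1-\frac{ad\sigma^2}{2n\omega_j\|\tilde\beta_j\|^2}\right)_+\tilde\beta_j .$$

(ii) *The bound $\|X(\hat\beta-\beta_0)\|^2\le\{1+o_P(1)\}\|X(\tilde\beta-\beta_0)\|^2$ holds for every sequence $\beta_0$ if and only if $d(4-a)\ge8$.*

(iii) *If $\Gamma\subset(0,1]$ and $\liminf|\mathcal N|/p>0$, the fraction of null groups retained by $\hat\beta$ converges in probability to $\Pr(\chi^2_d>ad/2)$.*

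So the tuned fit is asymptotically never worse than least squares exactly when $d\ge3$ for $a=1$, and exactly when $d\ge4$ for $a=2$. For $d=3$, the limits in (iii) are about $0.68$ and $0.39$, respectively.

The next theorem places no restriction on $\delta_n$.

**Theorem 3.3** (Correlated designs) *Suppose that $a=2$, $d_j=d$ for all $j$, $1\in\Gamma$, $k=o(p)$, and the errors are sub-Gaussian. There is a constant $K_0$, depending only on $\tau_1,\tau_2$ and the sub-Gaussian norm of $\varepsilon_1/\sigma$, such that*

$$\Pr\left(\hat\gamma>1-K_0\,d^{-1/4}\sqrt{\log 2d}\right)\to1 .$$

The bound is informative for large groups. For those, the squared formula rejects every markedly nonconvex penalty, however sparse and strong the signal is.

The limit in Theorem 3.1 does not depend on the group scales $\omega_j$. This can fail when the sizes differ.

**Theorem 3.4** (Dependence on units) *Let $a=1$ and $\eta\in(0,1)$. There are integers $b,m_0\ge2$, depending only on $\eta$, with the following property. Suppose that $G=I$ and $k=o(p)$, and that the group sizes take the values $b,b^2,\dots,b^{m_0}$, each size accounting for $N/m_0$ covariates. Fix $\gamma_0\in[\eta,2]\setminus\{1\}$, and multiply the covariates of group $j$ by $d_j^{(3-\gamma_0)/(2-2\gamma_0)}$. If $\gamma_0\in\Gamma\subset(0,2]$, the exponent selected from the rescaled data satisfies*

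$$\Pr(|\hat\gamma-\gamma_0|\le\eta)\to1 .$$

The same data, recorded in different units, can therefore produce nearly any exponent. The group sizes in this construction are very large, and we have not tried to reduce them.

The last theorem allows arbitrary correlation and unequal sizes, within (B1).

**Theorem 3.5** (Failure of the oracle property) *Suppose that $k=o(p)$ and that $\Gamma$ contains some $\gamma_0\le1$. There is a constant $\kappa>0$ such that, with probability tending to one,*

$$\#\{j\in\mathcal N:\hat\beta_j\ne0\}\ge\kappa p\qquad\text{and}\qquad\|\hat\beta-\beta_0\|^2\ge\kappa p/n .$$

*On the other hand, $\inf_{\lambda>0}\|\hat\beta(\lambda,\gamma_0)-\beta_0\|^2=o_P(p/n)$.*

Thus the proportion of selected groups that are null tends to one, and the ratio of the tuned loss to the best loss in the family tends to infinity. This does not contradict the oracle theorem of [1], where the tuning parameters are prescribed.

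## 4 Computational algorithm and published simulations

### 4.1 Local solutions

For $\gamma<1$, the LQA iteration need not reach a global minimizer. Suppose that $1\in\Gamma$ and that the convex problem at $\gamma=1$ is solved exactly. At the other exponents, the proofs of Theorems 3.1 and 3.2, and of Theorem 3.5 with $\gamma_0=1$, use only the fixed-point equation (3). These results therefore hold for any choice of fixed points. Theorem 3.3 holds in the same way for any choice of local minimizers. The numerical truncation at $10^{-3}$ used in [1] is not part of the estimator studied here.

### 4.2 The simulations of Wang and Wang

Table 1 of [1] reports the average number of groups selected when $k=3$. For the adaptive group bridge, it gives the following fractions of null groups retained.

| $p$ | $\sigma=0.5$ | $\sigma=1$ | $\sigma=4$ |
|---|---|---|---|
| 10 | 0.32 | 0.29 | 0.22 |
| 30 | 0.37 | 0.28 | 0.24 |
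| 50 | 0.35 | 0.27 | 0.27 |

The fractions are roughly constant in $p$, in qualitative agreement with Theorem 3.5. The design is strongly correlated, so the constant in Theorem 3.2(iii) does not apply to it.

## 5 Discussion

The criterion (4) treats the LQA weights as if they had been chosen before seeing the data. Minimizing it therefore rewards weights that follow the noise. For orthogonal groups of a common size, the weights that minimize the resulting trace criterion are exactly those of the adaptive bridge with $\gamma=1$, whatever the signal is.

We have not determined the limit of $\hat\gamma$ for small, strongly correlated groups, and we do not claim that the rates in Theorems 3.1 and 3.3 are sharp. Our results do not concern cross-validation that recomputes the weights after each deletion.

## Appendix

We write "whp" for "with probability tending to one". The letter $K$ denotes positive constants that do not depend on $n$ and may change from line to line.

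Rescale by setting $z=\sqrt n\tilde\beta/\sigma$, $\theta=\sqrt n\beta/\sigma$, $\theta_0=\sqrt n\beta_0/\sigma$ and $t=\tfrac12\gamma\lambda\sigma^{\gamma-3}n^{(1-\gamma)/2}$. Put

$$\xi=z-\theta_0,\qquad r=G\xi,\qquad u=z-\theta,\qquad \Delta=\theta-\theta_0,\qquad L_0=\xi^TG\xi .$$

Minimizing (2) is equivalent to minimizing $J=L+\sum_j\mathrm{pen}_j$, where

$$L=u^TGu=L_0-2r^T\Delta+\Delta^TG\Delta,\qquad \mathrm{pen}_j=\frac{2t\|\theta_j\|^\gamma}{\gamma\|z_j\|}. \tag{5}$$

Equation (3) becomes

$$(Gu)_j=w_j\theta_j,\qquad w_j=t\|\theta_j\|^{\gamma-2}/\|z_j\|\qquad(j\in S). \tag{6}$$

For a fit, define

$$\nu=\operatorname{tr}D=\operatorname{tr}\{G_{SS}(G_{SS}+W)^{-1}\},\qquad C=L+a\nu .$$

Write $X=\sqrt n\,OG^{1/2}$, where $O$ has orthonormal columns and rows $o_i^T$. Let $\xi^\varepsilon=G^{-1/2}O^T\varepsilon/\sigma$ and $r^\varepsilon=G\xi^\varepsilon$. Since $\xi-\xi^\varepsilon=G^{-1/2}O^T(I-H)\mathbf f/\sigma$, condition (B2) gives

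$$\|\xi-\xi^\varepsilon\|^2+\|r-r^\varepsilon\|^2=o(p). \tag{7}$$

Hence $L_0$ and $\|r\|^2$ are $O_P(p)$. If $k=o(p)$, then also $\|\xi_{\mathcal A}\|^2+\|r_{\mathcal A}\|^2=o_P(p)$.

Finally, let $\xi^0\sim N(0,G^{-1})$ and $r^0=G\xi^0$. The Gaussian correlation inequality [15] states that two closed symmetric convex sets are nonnegatively correlated under any centered Gaussian law. Passing to complements gives

$$\Pr(\|r^0_j\|>x,\ \|\xi^0_j\|>x')\ge\Pr(\|r_j^0\|>x)\Pr(\|\xi_j^0\|>x'). \tag{8}$$

**Lemma A.1** *If some fit with exponent in $\Gamma$ has $C=C^\circ=O_P(p)$, then the tuned fit has $C\le C^\circ+o_P(p)$.*

*Proof* Let $\hat\varepsilon=(I-P)y$. It suffices to find $\eta_n=o_P(1)$ such that, simultaneously for all fits,

$$\left|nCV_a-\|\hat\varepsilon\|^2-\sigma^2C\right|\le\eta_n(p+C). \tag{9}$$

Write $e=\hat\varepsilon+m$, where $m$ lies in the range of $P$ and $\|m\|^2=\sigma^2L$. Since $0\preceq D\preceq P$, we have $D_{ii}\le h_n$. Therefore

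$$nCV_a=\|\hat\varepsilon\|^2+\sigma^2L+a\{1+O(h_n)\}\sum_iD_{ii}e_i^2 .$$

We can write $D=OMO^T$ with $0\preceq M\preceq I$. Let $B=\sum_i(\varepsilon_i^2-\sigma^2)o_io_i^T$. Then $E\|B\|_F^2=\operatorname{Var}(\varepsilon_1^2)\sum_iP_{ii}^2\le Kh_nN$. So, uniformly over fits,

$$\Big|\sum_iD_{ii}\varepsilon_i^2-\sigma^2\nu\Big|=|\operatorname{tr}(MB)|\le\sqrt N\|B\|_F=o_P(p).$$

Next, $\hat\varepsilon-\varepsilon=(I-H-P)\mathbf f-(H+P)\varepsilon$, and so

$$E\sum_iP_{ii}(\hat\varepsilon_i-\varepsilon_i)^2\le2h_n\|(I-H)\mathbf f\|^2+2\sigma^2h_nN=o(p).$$

Also $\sum_iD_{ii}m_i^2\le h_n\sigma^2L$. Hence $\sum_iD_{ii}(e_i-\varepsilon_i)^2=o_P(1)(p+L)$ uniformly. The Cauchy–Schwarz inequality and $\nu\le N$ now give $\sum_iD_{ii}e_i^2=\sigma^2\nu+o_P(1)(p+L)$, which proves (9). $\square$

**Lemma A.2** *Let $g_1,\dots,g_p$ be nonrandom functions, possibly depending on $n$, of one of the following two kinds:*

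(a) *$|g_j(0)|\le K$ and $|g_j(x)-g_j(x')|\le K(1+\|x\|+\|x'\|)\|x-x'\|$;*

(b) *uniformly bounded multiples of $\mathbf 1\{\|\mu_j+\xi_j\|\in I_j,\ \|r_j\|\in I_j'\}$, where $I_j,I_j'$ are intervals and $\|\mu_j\|\le K$.*

*Then $\sum_j\{g_j(\xi_j,r_j)-Eg_j(\xi_j^0,r_j^0)\}=o_P(p)$.*

*Proof* Consider (a). By (7) and the Cauchy–Schwarz inequality, we may replace $(\xi,r)$ by $(\xi^\varepsilon,r^\varepsilon)$. The vectors $(\xi_j^\varepsilon,r_j^\varepsilon)$ and $(\xi_j^0,r_j^0)$ have uniformly bounded fourth moments. Composing $g_j$ with the projection onto a ball of radius $x$ therefore causes a mean error $O(x^{-2})$. So we may assume that the $g_j$ are uniformly bounded and uniformly Lipschitz.

For any pair $j,l$, the vector $(\xi_j^\varepsilon,r_j^\varepsilon,\xi_l^\varepsilon,r_l^\varepsilon)$ has bounded dimension and covariance. It has the form $\sum_ic_i\varepsilon_i$ with $\max_i\|c_i\|^2\le Kh_n$. Apply the Lindeberg theorem along subsequences on which the dimension and covariance converge. It follows that the bounded Lipschitz distance from this vector to its Gaussian counterpart tends to zero, uniformly in $j,l$.

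The first two moments of $p^{-1}\sum_jg_j(\xi_j^\varepsilon,r_j^\varepsilon)$ therefore differ by $o(1)$ from those of $p^{-1}\sum_jg_j(\xi_j^0,r_j^0)$. The latter average is a $Kp^{-1/2}$-Lipschitz function of the standard normal vector $G^{1/2}\xi^0$. By the Gaussian Poincaré inequality its variance is $O(1/p)$. This proves (a).

For (b), bound the indicators above and below by Lipschitz functions, and use the fact that $\|\mu_j+\xi_j^0\|$ and $\|r_j^0\|$ have uniformly bounded densities. $\square$

We next compare $C$ with a separable criterion. A bar denotes multiplication by $\Lambda^{1/2}$. Put

$$F=\Lambda^{-1/2}G\Lambda^{-1/2}-I,\qquad v=\bar z+F\bar u,\qquad R_j=\|\bar z_j\|,\qquad V_j=\|v_j\|.$$

Let $s_j=\omega_j/(\omega_j+w_j)$ for $j\in S$, and $s_j=0$ otherwise. Since $(Gu)_j=\sqrt{\omega_j}(v_j-\bar\theta_j)$, equation (6) gives

$$\bar\theta_j=s_jv_j\quad\text{for all }j,\qquad (1-s_j)R_jV_j=t\|\theta_j\|^{\gamma-1}\quad\text{for }j\in S. \tag{10}$$

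Define $\varphi_j(s)=R_j^2(1-s)^2+ad_js$.

**Lemma A.3** *Suppose that $\delta_n\le1/2$. For every fit, each of $C$ and $\sum_j\varphi_j(s_j)$ is at most $1+K\delta_n$ times the other.*

*Suppose also that $d_j=d$ for all $j$ and $1\in\Gamma$. Put $c=ad/2$ and $s_j^*=(1-c/R_j^2)_+$. Then the tuned fit satisfies*

$$\sum_j\left\{R_j^2(s_j-s_j^*)^2+\|v_j-\bar z_j\|^2\right\}\le\{K\delta_n+o_P(1)\}p, \tag{11}$$

*where $K$ depends only on $c$.*

*Proof* Write $\delta=\delta_n$. By (10), $(1-s_j)\bar z_j=\bar u_j+s_j(F\bar u)_j$. Hence $\sum_jR_j^2(1-s_j)^2$ lies between $(1-\delta)^2\|\bar u\|^2$ and $(1+\delta)^2\|\bar u\|^2$. Also, $L$ lies between $(1-\delta)\|\bar u\|^2$ and $(1+\delta)\|\bar u\|^2$. From $(1-\delta)\Lambda\preceq G\preceq(1+\delta)\Lambda$ we obtain

$$\frac{1-\delta}{1+\delta}\sum_jd_js_j\le\nu\le\frac{1+\delta}{1-\delta}\sum_jd_js_j .$$

This proves the first assertion.

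For the second, direct calculation gives, for $s\ge0$,

$$\varphi_j(s)-\varphi_j(s_j^*)=R_j^2(s-s_j^*)^2+2(c-R_j^2)_+s . \tag{12}$$

Consider the fit at $(t,\gamma)=(c,1)$. The inequality $J(\theta)\le J(z)$ gives $L\le2cp$, so $\|\bar u\|^2\le4cp$. The subgradient condition gives $R_jV_j\le c$ for $j\notin S$. Together with (10), this yields $s_j=\{1-c/(R_jV_j)\}_+$. We claim that

$$\varphi_j(s_j)-\varphi_j(s_j^*)\le(V_j-R_j)^2. \tag{13}$$

Dropping the index, there are four cases.

- If $R^2>c$ and $RV\ge c$, then $R|s-s^*|=c|V-R|/(RV)\le|V-R|$.
- If $R^2>c>RV$, then $R|s-s^*|=R-c/R\le R-V$.
- If $R^2\le c<RV$, put $x=RV-c$ and $x'=c-R^2$. Then $s\le x/R^2$, so (12) is at most $(x^2+2xx')/R^2\le(V-R)^2$.
- If $R^2\le c$ and $RV\le c$, then $s=s^*=0$.

This proves (13). Now $\sum_j(V_j-R_j)^2\le\delta^2\|\bar u\|^2$ and $\varphi_j(s_j^*)\le\varphi_j(1)=2c$. So this fit has $C\le\sum_j\varphi_j(s_j^*)+K\delta p$.

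By Lemma A.1 and the first assertion, the tuned fit satisfies

$$\sum_j\{\varphi_j(s_j)-\varphi_j(s_j^*)\}\le K\delta p+o_P(p),\qquad \|\bar u\|^2\le2C\le Kp+o_P(p).$$

Combining these bounds with (12) and $\|v-\bar z\|\le\delta\|\bar u\|$ gives (11). $\square$

**Lemma A.4** *Every fit satisfies $\nu\le\sum_{j\in S}\nu_j$, where $\nu_j=d_j\min(1,\omega_j/w_j)$.*

*Suppose that $k=o(p)$, and fix $\gamma\le1$ and $t>0$. Let $b_j$, $j\in\mathcal N$, be random vectors with $b_j=0$ whenever $\xi_j=0$. Then the fit at $(t,\gamma)$ satisfies*

$$J\le L_0+\sum_{j\in\mathcal N}\left\{\tau_2\|b_j\|^2-2r_j^Tb_j+\frac{2t\|b_j\|^\gamma}{\gamma\|\xi_j\|}\right\}+o_P(p). \tag{14}$$

*Proof* The $j$th diagonal block of $(G_{SS}+W)^{-1}$ dominates $(G_{jj}+w_jI)^{-1}$. Therefore

$$\nu=\sum_{j\in S}\left(d_j-w_j\operatorname{tr}[(G_{SS}+W)^{-1}]_{jj}\right)\le\sum_{j\in S}\operatorname{tr}\{G_{jj}(G_{jj}+w_jI)^{-1}\}\le\sum_{j\in S}\nu_j .$$

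For (14), evaluate $J$ at the point $\theta'$ with $\theta'_j=b_j$ on $\mathcal N$ and $\theta_j'=z_j\mathbf 1\{\|z_j\|>1\}$ on $\mathcal A$. Each $j\in\mathcal A$ has penalty at most $2t/\gamma$ and satisfies $\|\theta_j'-\theta_{0j}\|\le\|\xi_j\|+1$. Bound $\Delta^TG\Delta$ by $\tau_2\|\Delta\|^2$ in (5). The groups in $\mathcal A$ then contribute $o_P(p)$, and those in $\mathcal N$ contribute the stated sum. $\square$

*Proof of Theorem 3.1* Let $b=16\sqrt{\tau_2/\tau_1}$, and consider the intervals $[2\sqrt c,3\sqrt c]$ and $[b\sqrt c,(b+1)\sqrt c]$. If $\|\theta_{0j}\|\le M_0$, the probability that $\sqrt{\omega_j}\|\theta_{0j}+\xi_j^0\|$ lies in a given one of them is bounded away from zero. By (B4) and Lemma A.2, whp each interval contains $R_j$ for at least $p/K$ indices.

By (11), whp we can choose indices $j_1$ and $j_2$, one for each interval, such that

$$|s_j-s_j^*|+|V_j-R_j|\le\eta_n\quad(j=j_1,j_2),\qquad \eta_n=K\sqrt{\delta_n}+o_P(1).$$

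For these indices,

$$(1-s_j)R_jV_j=c+O(\eta_n),\qquad s_jV_j=R_j-c/R_j+O(\eta_n).$$

If $\delta_0$ is small enough, then whp both groups belong to $S$, and

$$\sqrt c\le s_{j_1}V_{j_1}\le4\sqrt c,\qquad b\sqrt c/2\le s_{j_2}V_{j_2}\le(b+2)\sqrt c .$$

Since $\|\theta_j\|=s_jV_j/\sqrt{\omega_j}$, both values of $\log\|\theta_j\|$ are bounded, and $\|\theta_{j_2}\|\ge2\|\theta_{j_1}\|$. Taking logarithms in (10) gives

$$\log(\hat t/c)+(\hat\gamma-1)\log\|\theta_j\|=O(\eta_n)\qquad(j=j_1,j_2).$$

Subtracting the two equations gives $\hat\gamma-1=O(\eta_n)$, and then $\log(\hat t/c)=O(\eta_n)$. The ratio in the theorem equals $\hat t/(c\hat\gamma)$, so the result follows. $\square$

*Proof of Theorem 3.2* (i) By (10),

$$\bar\theta_j-s_j^*\bar z_j=(s_j-s_j^*)\bar z_j+s_j(v_j-\bar z_j).$$

The claim follows from (11).

(ii) The map $\psi(x)=\min(1,c/\|x\|^2)x$ is bounded and Lipschitz, and

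$$s_j^*\bar z_j-\bar\theta_{0j}=\bar\xi_j-\psi(\bar\theta_{0j}+\bar\xi_j).$$

The covariance of $\sqrt{\omega_j}\,\xi_j^0$ tends to $I_d$ uniformly in $j$. Part (i) and Lemma A.2(a) therefore give

$$\frac{\|X(\hat\beta-\beta_0)\|^2}{\sigma^2p}=\frac1p\sum_j\mathcal R(\bar\theta_{0j})+o_P(1),\qquad \frac{\|X(\tilde\beta-\beta_0)\|^2}{\sigma^2p}=d+o_P(1).$$

Here $\mathcal R(\mu)=E\|Z-\psi(Z)-\mu\|^2$ with $Z\sim N(\mu,I_d)$. The rest is the classical James–Stein calculation. By Gaussian integration by parts [16],

$$\mathcal R(\mu)-d=E\left[(\|Z\|^2-2d)\mathbf 1\{\|Z\|^2\le c\}\right]+c\{c-2(d-2)\}E\left[\|Z\|^{-2}\mathbf 1\{\|Z\|^2>c\}\right].$$

If $c\le2(d-2)$, both terms are nonpositive. Otherwise, as $\|\mu\|\to\infty$, the first term is exponentially small while the second is positive and of order $\|\mu\|^{-2}$. Taking every $\bar\theta_{0j}$ equal to one large fixed $\mu$ then violates the bound. The condition $c\le2(d-2)$ is the same as $d(4-a)\ge8$.

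(iii) Fix $\eta\in(0,\sqrt c)$. A group outside $S$ with $R_j\ge\sqrt c+\eta$ contributes at least $\eta^2$ to (11). So there are $o_P(p)$ such groups.

Now suppose that $j\in S$, $R_j\le\sqrt c-\eta$ and $V_j\le\sqrt c$. Then $\|\theta_j\|\le\sqrt{c/\tau_1}$. Since $\hat\gamma\le1$, equation (10) implies

$$c-\eta\sqrt c\ge\hat t\,(c/\tau_1)^{(\hat\gamma-1)/2}.$$

The right side tends to $c$ in probability by Theorem 3.1, so whp there is no such group. Thus whp every $j\in S$ with $R_j\le\sqrt c-\eta$ has $V_j-R_j\ge\eta$. By (11), there are $o_P(p)$ of these.

Apply Lemma A.2(b) to the null groups with $R_j>\sqrt c\pm\eta$, and let $\eta\to0$. $\square$

*Proof of Theorem 3.3* In this proof the constants depend only on $\tau_1,\tau_2$ and the sub-Gaussian norm. The $o_P(p)$ terms may depend on the fixed number $d$. Put $\eta=K_0d^{-1/4}\sqrt{\log2d}$ with $K_0\ge1$. The assertion is trivial if $\eta\ge1$. By enlarging $K_0$, we may therefore assume that $\eta<1$ and that $d$ exceeds any given constant.

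*Step 1: a fit with $\gamma=1$ and a small criterion.* Put $\zeta_j=\sqrt{d\omega_j}\|\xi_j\|$, and define $\zeta_j^0$ in the same way from $\xi_j^0$. Consider the fit at $(t,1)$. If $j\in S\cap\mathcal N$ and $\zeta_j\le t$, then

$$2\nu_j\le2d\omega_j\|\theta_j\|\|\xi_j\|/t\le\mathrm{pen}_j .$$

For the other groups we use $\nu_j\le d$. Take $b_j=\tau_2^{-1}\{1-t/(\|r_j\|\|\xi_j\|)\}_+r_j$ in (14). Since $C=J-\sum_j\mathrm{pen}_j+2\nu$, we get

$$C\le L_0-\tau_2^{-1}\sum_{j\in\mathcal N}\left(\|r_j\|-\frac t{\|\xi_j\|}\right)_+^2+2d\,\#\{j\in\mathcal N:\zeta_j>t\}+o_P(p).$$

The $j$th summand is at least $\tau_1$ if both

$$\|r_j\|>(1+2d^{-1/2})\sqrt{d\omega_j}\qquad\text{and}\qquad\zeta_j>t/(1+d^{-1/2}).$$

The variable $\|r_j^0\|^2$ is a weighted sum of $d$ independent $\chi_1^2$ variables, with weights in $[\tau_1,\tau_2]$ and mean $d\omega_j$. The first event asks it to exceed its mean by a bounded number of standard deviations. By the Berry–Esseen theorem, this has probability at least $1/K$ for large $d$.

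Let $\Psi(t)=p^{-1}\sum_{j\in\mathcal N}\Pr(\zeta_j^0>t)$. By (8) and Lemma A.2, there is a constant $c_1\in(0,1)$ such that

$$C\le L_0-p\left\{c_1\Psi\Big(\frac t{1+d^{-1/2}}\Big)-2d\,\Psi(t)\right\}+o_P(p). \tag{15}$$

We choose $t$ at a point where $\Psi$ drops sharply. Put $t_l=\tfrac12d\sqrt{\tau_1/\tau_2}\,(1+d^{-1/2})^l$. Let $l^*$ be the first index with $t_{l^*}\ge2d\sqrt{\tau_2/\tau_1}$, so that $l^*\le K\sqrt d$. For large $d$ and $n$,

$$\Psi(t_0)\ge(1-k/p)\Pr(\chi_d^2>d/4)\ge\tfrac12,\qquad \Psi(t_{l^*})\le\Pr(\chi_d^2>4d)\le e^{-d/2}.$$

For large $d$ we have $e^{-d/2}<\tfrac12\{c_1/(4d)\}^{l^*}$. So there is a first $l\in\{1,\dots,l^*\}$ with $\Psi(t_l)\le c_1\Psi(t_{l-1})/(4d)$, and it satisfies $\Psi(t_{l-1})\ge\tfrac12\{c_1/(4d)\}^{l^*}$. This index may depend on $n$, but it ranges over a fixed finite set. At $t=t_l$, inequality (15) gives

$$C\le L_0-d^{-K\sqrt d}\,p+o_P(p). \tag{16}$$

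*Step 2: a lower bound for all fits with $\gamma\le1-\eta$.* At a minimizer, the second derivative of $J$ along the unit vector $\theta_j/\|\theta_j\|$ is nonnegative. It is at most $2\{\tau_2-(1-\gamma)w_j\}$. Hence $w_j\le\tau_2/\eta$ for all $j\in S$.

Let $T=S\cap\mathcal N$ and $m=|T|$. Let $M$ be the matrix $(G_{TT}+W_T)^{-1}$, padded with zeros to size $N\times N$. The inverse of a positive definite matrix dominates the padded inverse of any principal submatrix, so $\nu\ge\operatorname{tr}(GM)$.

Let $\Pi$ be the coordinate projection onto the groups in $\mathcal A$. Equation (6) on $T$ gives

$$\Delta=Mr+(I-MG)\Pi\Delta .$$

It follows that $\|Mr\|\le(1+\tau_2/\tau_1)\|\Delta\|$ and

$$2r^T\Delta\le2r^TMr+\frac{\tau_1}2\|\Delta\|^2+\frac2{\tau_1}\|\Pi(I-GM)r\|^2 .$$

Put $c_2=\tfrac12\tau_1(1+\tau_2/\tau_1)^{-2}$. By (5),

$$C-L_0\ge r^TQ(M)r+2\operatorname{tr}(GM), \tag{17}$$

where

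$$Q(M)=c_2M^2-2M-\frac2{\tau_1}(I-MG)\Pi(I-GM).$$

Round each $w_j$, $j\in T$, down to a multiple of $\tau_2/d$, and let $M'$ be the resulting matrix. The resolvent identity gives $\|M-M'\|\le K/d$. Both $Q(M)$ and $Q(M')$ are supported on the coordinates of $T\cup\mathcal A$. With $\Pi'$ the projection onto those coordinates, we therefore have

$$Q(M)\succeq Q':=Q(M')-Kd^{-1}\Pi'.$$

The matrix $Q'$ satisfies

$$\|Q'\|\le K,\qquad\|Q'\|_F^2\le K(\|M'\|_F^2+m+dk),$$

$$\operatorname{tr}(Q'G)+2\operatorname{tr}(GM)\ge c_2\tau_1\|M'\|_F^2-K(m+dk).$$

Moreover, $M'$ has $dm$ eigenvalues of size at least $\eta/(2\tau_2)$, so $\|M'\|_F^2\ge dm\eta^2/(4\tau_2^2)$.

Recall that $r^\varepsilon=G^{1/2}O^T\varepsilon/\sigma$. For a fixed $Q'$ and $x>0$, the Hanson–Wright inequality [17] gives, with probability at least $1-2e^{-x}$,

$$\left|(r^\varepsilon)^TQ'r^\varepsilon-\operatorname{tr}(Q'G)\right|\le K\left(\|Q'\|_F\sqrt x+\|Q'\|x\right).$$

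Each rounded weight takes at most $d/\eta+1\le2d^2$ values. For given $m$ there are thus at most $(2ed^2p/m)^m$ possible matrices $Q'$. Take $x=m\log(2ed^2p/m)+2\log p$, reading the first term as zero when $m=0$. By a union bound, the inequality holds whp for all these matrices and all $m\le p$.

By (7), replacing $r^\varepsilon$ with $r$ changes the quadratic forms by $o_P(p)$ uniformly. Also

$$K\|Q'\|_F\sqrt x\le\tfrac12c_2\tau_1\|M'\|_F^2+K(m+dk+x).$$

Hence (17) yields, uniformly over the fits with $\gamma\le1-\eta$,

$$C-L_0\ge\frac{dm\eta^2}K-Km\log\frac{2ed^2p}m-o_P(p)\ge-Kd^2e^{-d\eta^2/K}\,p-o_P(p). \tag{18}$$

The last step minimizes over real $m\ge0$.

*Step 3: comparison.* We have $d\eta^2=K_0^2\sqrt d\log2d$. For $K_0$ large enough, the factor $Kd^2e^{-d\eta^2/K}$ in (18) is less than half of the factor $d^{-K\sqrt d}$ in (16). By Lemma A.1, the tuned fit satisfies (16). So whp $\hat\gamma>1-\eta$. $\square$

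*Proof of Theorem 3.4* After rescaling, $G=\Lambda$ with $\omega_j=d_j^{(3-\gamma_0)/(1-\gamma_0)}$, and (B1)–(B3) still hold. Put $\rho_j=R_j/\sqrt{d_j}$. By Lemma A.3 with $\delta_n=0$,

$$C=\sum_jd_j\{\rho_j^2(1-s_j)^2+s_j\}.$$

The objective separates over the groups. For $z_j\ne0$, the factor $s_j$ minimizes $(1-s)^2+(2/\gamma)\mu_js^\gamma$ over $s\ge0$, where

$$\mu_j=t\rho_j^{\gamma-3}d_j^{(\gamma-\gamma_0)/(\gamma_0-1)}.$$

In particular,

$$(1-s_j)s_j^{1-\gamma}=\mu_j\qquad(j\in S). \tag{19}$$

Set $t_*=2^{-15}\eta$, $\kappa=t_*/256$ and $m_0=\lceil1/\kappa\rceil$, and take $b\ge4\kappa^{-3}$. Let $T=\{j\in\mathcal N:|\rho_j^2-1|\le\kappa\}$. Chebyshev's inequality gives $\Pr(|\chi_{d_j}^2/d_j-1|>\kappa)\le\kappa/2$. So by Lemma A.2, whp $\sum_{j\notin T}d_j\le\kappa N$.

Consider the fit at $(t_*,\gamma_0)$. If $\rho_j\ge1/2$, then $\mu_j\le8t_*$, and comparison with $s=1$ gives $(1-s_j)^2\le16t_*/\eta\le1/4$. Thus $s_j\ge1/2$, and (19) gives $\mu_j/2\le1-s_j\le2\mu_j$. For $j\in T$ we obtain $t_*/16\le1-s_j\le16t_*$, and hence

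$$\rho_j^2(1-s_j)^2+s_j\le1+1024t_*^2-t_*/16\le1-8\kappa .$$

For every group, $\rho_j(1-s_j)\le1$. This is clear when $\rho_j\le1$, and otherwise $\rho_j(1-s_j)\le2t_*\rho_j^{\gamma_0-2}\le1$. So a group outside $T$ contributes at most $2d_j$ to $C$. This fit therefore has $C\le(1-6\kappa)N$ whp. By Lemma A.1, the tuned fit has $C\le(1-5\kappa)N$ whp.

For the tuned fit and $j\in T$,

$$\rho_j^2(1-s_j)^2+s_j\ge1-\kappa-s_j(1-s_j).$$

If the groups of $T$ with $s_j\in[\kappa,1-\kappa]$ included at most one size, we would have

$$C\ge(1-2\kappa)(1-\kappa)N-N/(4m_0)\ge(1-4\kappa)N,$$

a contradiction. So whp there are two such groups of different sizes. For each of them, (19) and $\hat\gamma\le2$ give

$$\left|\log\hat t+\frac{\hat\gamma-\gamma_0}{\gamma_0-1}\log d_j\right|\le K_\eta:=2\log(1/\kappa)+3\log2 .$$

The two values of $\log d_j$ differ by at least $\log b$, and $|\gamma_0-1|\le1$. Hence $|\hat\gamma-\gamma_0|\le2K_\eta/\log b$. This is at most $\eta$ once $b$ is large enough, depending only on $\eta$. $\square$

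*Proof of Theorem 3.5* Write $\gamma=\gamma_0$. For a large constant $x\ge1$, consider the fit at $t=\tfrac14\gamma\tau_2^{\gamma-1}x^{3-\gamma}$. Let

$$T=\{j\in\mathcal N:\|r_j\|>x,\ \|\xi_j\|>x\},\qquad T'=\{j\in\mathcal N:\|\xi_j\|>x^{3/2}\}.$$

In (14), take $b_j=r_j/\tau_2$ on $T$ and $b_j=0$ elsewhere. The penalty of $b_j$ is at most $\|r_j\|^2/(2\tau_2)$, so

$$J\le L_0-x^2|T|/(2\tau_2)+o_P(p).$$

Put $q=\gamma/(2-\gamma)\in(0,1]$ and $t_j=t/\|z_j\|$. By (6), $\mathrm{pen}_j=(2/\gamma)t_j^{1+q}w_j^{-q}$ for $j\in S$. On the other hand, $\nu_j\le d^*(\tau_2/w_j)^q$. For $j\in\mathcal N\setminus T'$ we have $t_j\ge\tfrac14\gamma\tau_2^{\gamma-1}x^{1/2}$. So, if $x$ is large, $a\nu_j\le\mathrm{pen}_j$ for all such $j$ in $S$. It follows that

$$C\le L_0-x^2|T|/(2\tau_2)+ad^*|T'|+o_P(p).$$

By (8), Gaussian tail bounds and Lemma A.2, there is a constant $K$ not depending on $x$ such that

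$$|T|\ge e^{-Kx^2}p-o_P(p),\qquad|T'|\le Ke^{-x^3/K}p+o_P(p).$$

Fix $x$ so large that the contribution of $T$ dominates. By Lemma A.1 and $L\le C$, there is $\kappa_1>0$ such that the tuned fit satisfies, whp,

$$2r^T\Delta-\Delta^TG\Delta=L_0-L\ge\kappa_1p. \tag{20}$$

By Lemma A.2, $\|r\|^2\le Kp$ whp. So (20) gives $\|\Delta\|^2\ge\kappa_1^2p/(4K)$, which is the lower bound on the loss.

Let $\varrho_j=\|r_j\|^2+\|\xi_j\|^2$, and note that $\varrho_j\mathbf 1\{\varrho_j>x'\}\le2(\varrho_j-x'/2)_+$. By Lemma A.2(a), for every $\eta>0$ there is $x'$ such that, whp,

$$\sum_j\varrho_j\mathbf 1\{\varrho_j>x'\}\le\eta p. \tag{21}$$

The vector $\Delta$ is supported on $S\cup\mathcal A$. Hence (20) and (21) give

$$\tau_1\kappa_1p\le\|r_{S\cup\mathcal A}\|^2\le x'|S\cup\mathcal A|+\eta p .$$

Taking $\eta=\tau_1\kappa_1/2$ and using $k=o(p)$ proves the lower bound on $|S\cap\mathcal N|$.

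For the last assertion, fix any $\eta>0$ and take $x'$ as in (21). Since $\gamma\le1$, there is a constant $t$ so large that

$$\frac{\tau_1}2s^2+\frac{2t}{\gamma\sqrt{x'}}\,s^\gamma\ge2\sqrt{x'}\,s\qquad\text{for all }s\ge0 .$$

For the fit at this $t$, equations (5) and (14) with all $b_j=0$ give

$$\frac{\tau_1}2\|\Delta\|^2\le\sum_j\left\{2\|r_j\|\|\Delta_j\|-\frac{\tau_1}2\|\Delta_j\|^2-\mathrm{pen}_j\right\}+o_P(p).$$

The summands with $j\in\mathcal N$ and $\varrho_j\le x'$ are nonpositive. Each of the others is at most $2\|r_j\|^2/\tau_1$. Thus $\|\Delta\|^2\le4\eta p/\tau_1^2+o_P(p)$. Since $\eta$ is arbitrary, the proof is complete. $\square$
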